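# On the Failure of Performative Risk Minimization to Learn Its Long-Term Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When predictions influence future data, performative risk minimization (PRM) steers the data distribution. Tsoy et al. (2025) computed the resulting long-term bias and shift in a binary model with known dynamics, and their simulations suggested that a provider who must learn the dynamics ends up at the same point. We prove that, under natural non-degeneracy conditions, this happens with probability zero. The result covers the exact Bayes-optimal provider, every discount factor, every dimension and nonlinear dynamics. It holds even if the equilibrium response to every model is known in advance. The reason is that the squared changes of the deployed model have a finite sum, so the entire infinite history carries only finite information about how fast the population reacts. The long-term optimum depends on exactly this speed. Under weak performativity, the provider converges, and with $m$ samples per round its permanent error is at least of order $m^{-1/2}$.

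## 1 Introduction

A deployed model often changes the data on which it is later evaluated. Performative prediction (Perdomo et al., 2020) accounts for this by minimizing the loss on the induced distribution. A provider who does so has a reason to distort its predictions, because it gains from moving the population to a state that is easier to predict.

Tsoy et al. (2025) quantified this effect for a provider who minimizes a discounted sum of losses while the population adapts gradually. For binary outcomes and a known linear response, they found the limit of the optimal predictions, together with its bias and mean shift. Real providers do not know the response. For this case they gave simulations, in which a learning provider appears to approach the same limit.

Whether it does determines how far a perfect-information theory describes the impact of PRM. There are good reasons to expect a positive answer: the model is correctly specified, data arrive forever, and an optimal provider values information. We show that the answer is negative.

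**Contributions** Our main result (Theorem 4.1) concerns general smooth dynamics with fading memory. If the deployed models converge to a non-degenerate limit, then almost surely
$$\sum_t|\theta_{t+1}-\theta_t|^2<\infty .$$
A path with this property almost surely misses any target that remains continuously distributed once the equilibrium response is known. The long-term PRM solution is such a target, since it depends on the friction of the population. The theorem covers the Bayes-optimal policy, greedy re-planning, and every policy that never expects to do worse than a fixed schedule.

We then study populations that respond with a lag, allowing nonparametric priors. In the standard regime of weak performativity, we prove convergence to a wrong limit without any assumption on the path (Theorem 5.1) and bound the error from below (Theorem 5.2).

Finally, we return to the binary model. Throughout its convergent interior regime, the perfect-information bias and shift are attained with probability zero (Corollary 5.3). When performativity is faint, the long-term bias is set by the provider's prior rather than by the true friction (Proposition 5.4).

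## 2 Related Work

**Performative Prediction** Brown et al. (2022) introduced stateful performativity. They, Ray et al. (2022) and Izzo et al. (2022) seek stable points or minimizers of the equilibrium risk, and Farina and Perdomo (2026) obtain stability from no-regret learning. Stable points and equilibrium optima depend only on the equilibrium response. The discounted objective of Tsoy et al. (2025) also depends on transient behavior, which is the source of our result.

**Incomplete Learning** Optimal experimentation can settle on a wrong action (Rothschild, 1974; McLennan, 1984; Easley and Kiefer, 1988; Kiefer and Nyarko, 1989). Greedy rules can do so too (Lai and Robbins, 1982; den Boer and Zwart, 2014; Slivkins et al., 2025). Such results typically establish failure with positive probability.

The closest work is by Kaji et al. (2026a,b). They prove failure with probability one, under regularity conditions, in a two-parameter linear regression with a scalar action. Their agent fails to learn the regression line. Ours fails even when the whole equilibrium response is given, in any dimension and without linearity. Our argument needs unknown dynamics, so it does not imply their theorem.

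**Techniques** We use several classical ideas. Bayesian beliefs have finite expected squared movement (see Augenblick and Rabin, 2021). Re-planning is at least as good as the best fixed schedule (Bertsekas, 2005). Summable divergences imply absolute continuity (Kakutani, 1948; Kabanov et al., 1977). Discounted Euler equations have a reciprocal symmetry (Levhari and Liviatan, 1972). The new step transfers finite movement from beliefs to optimal actions, without solving the Bellman equation or assuming that the policy is smooth.

## 3 Model

### 3.1 Performative Prediction Framework

**Optimization Problem** Models lie in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior. An unknown *world* $\omega$ is drawn from a prior $\Pi$. All spaces are standard Borel and all maps are measurable.

In round $t$, the provider deploys $\theta_t$ and then sees $m$ independent samples from a test distribution $D_t$, which is determined by $\omega$ and $\theta_0,\dots,\theta_t$. Each world also has an *equilibrium response* $\mathcal D(\theta)$, the distribution reached if $\theta$ is deployed forever.

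Fix a feature $\varphi(\omega)$ that determines $\mathcal D$. Before round $0$, the provider receives a signal whose law depends on $\omega$ only through $\varphi$. It may contain a random seed, or even $\varphi$ itself. The signal and the samples from rounds before $t$ generate $\mathcal F_t$, and $\theta_t$ is $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. Probabilities include the draw of $\omega$.

For $\gamma\in(0,1)$, a *PRM policy* is a minimizer of
$$\mathbb E\sum_{t\ge0}\gamma^t\,\mathbb E_{z\sim D_t}\ell(\theta_t,z).\tag{1}$$
We measure the *movement* of a path by
$$\delta_t=\theta_{t+1}-\theta_t,\qquad V_n=\sum_{t<n}|\delta_t|^2,\qquad V=V_\infty .$$

We make two assumptions, with constants $K<\infty$ and $\rho\in(0,1)$. Section 3.2 gives concrete models that satisfy them.

**Assumption 3.1 (Fading Memory).** Each world has a representative $M^\omega$ in the unit ball of a separable Hilbert space, such that
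$$\mathbb E_{z\sim D_t}\ell(\theta_t,z)=R_t(\theta_t,\dots,\theta_0;M^\omega).$$
Here $R_t(a_0,\dots,a_t;M)$ is linear in $M$ and $C^2$ in $a$. For $\|M\|\le1$, with $\partial_k=\partial/\partial a_k$,
$$|R_t|\le K,\qquad|\partial_kR_t|\le K\rho^k,\qquad\|\partial_k\partial_lR_t\|\le K\rho^{k+l}.$$
Moreover, $R_{t+1}(a_0,\dots,a_{t+1};M)-R_t(a_0,\dots,a_t;M)$ and its first and second partial derivatives are bounded by $K\rho^t$.

**Assumption 3.2 (Tracking).** In every world, for every sequence of models and every $n$,
$$\sum_{t\le n}\mathrm{KL}(D_t\,\|\,\mathcal D(\theta_t))\le K(1+V_n).$$

**Policies** The *belief* $M_t=\mathbb E_tM^\omega$ is a bounded martingale, so it converges almost surely to some $M_\infty$. For a path $x$, write $R_t[x;M]=R_t(x_t,\dots,x_0;M)$.

A *schedule* at time $t$ is a sequence $(x_s)_{s\ge t}$ in $\Theta$, extended by $x_s=\theta_s$ for $s<t$. Its expected loss, and the excess loss of the policy over the best schedule, are
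$$J_t(x)=\sum_{j\ge0}\gamma^jR_{t+j}[x;M_t],\qquad g_t=\Big(\mathbb E_t\sum_{j\ge0}\gamma^jR_{t+j}[\theta;M_{t+j}]-\min_xJ_t(x)\Big)_+ .$$
We call a policy *self-interested* if $\sum_t\mathbb Eg_t<\infty$. The *greedy* policy minimizes $J_t$ in each round and deploys the first model of that schedule.

**Lemma 3.3** (Proof in Appendix B.1). *For PRM policies and the greedy policy, $g_t=0$ almost surely for all $t$.*

Both remain self-interested if they start after a fixed number of arbitrary exploration rounds.

### 3.2 Instances of the Performative Problem

**State-Space Response** Let $\omega$ and a hidden state $p_t$ range over finite-dimensional compact convex sets with nonempty interior, and let
$$p_{t+1}=\Phi(p_t,\theta_t,\omega),\qquad D_t=Q(p_t,\theta_t,\omega).$$
We assume that $p_0(\omega)$, $\Phi$ and $\mathbb E_{z\sim Q(p,\theta,\omega)}\ell(\theta,z)$ are smooth. We also assume $\|\partial_p\Phi\|\le\rho_0<1$ and $\mathrm{KL}(Q(p,\theta,\omega)\|Q(p',\theta,\omega))\le K|p-p'|^2$.

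**Lagged Response** A world consists of $\varphi=(\mathcal D,D_{\rm init})$ and a probability vector of lags $w$, with $w_k\le K\rho_0^k$ for some $\rho_0\in(0,1)$. Writing $\bar w_t=\sum_{k>t}w_k$,
$$D_t=\sum_{k\le t}w_k\mathcal D(\theta_{t-k})+\bar w_tD_{\rm init}.$$
*Geometric lags* with friction $\beta\in[0,\rho_0]$ are $w_k=(1-\beta)\beta^k$ under slow deployment. Under rapid deployment, they are $w_0=0$ and $w_k=(1-\beta)\beta^{k-1}$.

Let $r(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta')}\ell(\theta,z)$ and $r_{\rm init}(\theta)=\mathbb E_{z\sim D_{\rm init}}\ell(\theta,z)$. We require:

- The functions $r$ and $r_{\rm init}$ have norm at most $K$ in a fixed separable Hilbert space continuously embedded in $C^2(\Theta^2)$. By Sobolev embedding, uniformly bounded derivatives up to order $d+3$ suffice.
- The distributions $\mathcal D(\theta)$ and $D_{\rm init}$ have densities $q_\theta,q_{\rm init}\ge1/K$ with respect to a probability measure $\nu$. In $L^2(\nu)$, they satisfy $\|q_\theta-q_{\theta'}\|\le K|\theta-\theta'|$ and $\|q_\theta-q_{\rm init}\|\le K$.

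The prior is otherwise arbitrary. The second condition covers multinomial outcomes with Lipschitz probabilities bounded below, and Gaussian location families with bounded Lipschitz means.

**Binary Response** In Tsoy et al. (2025), $z=\pm\frac12$, $\Theta=[-\frac12,\frac12]$ and $\ell=(\theta-z)^2$. The mean of $z$ follows
$$p_{t+1}=\alpha\theta_t+\beta p_t+(1-|\alpha|-\beta)\pi,\qquad\beta=(1-|\alpha|)\lambda .$$
The test mean is $p_{t+1}$ under slow deployment and $p_t$ under rapid deployment. This is a response with geometric lags and equilibrium mean $A\theta+B$, where
$$A=\frac{\alpha}{1-\beta}\in(-1,1),\qquad B=(1-|A|)\pi .$$
We take $\varphi=(A,\pi,p_0)$ and priors with compact support in $\{|\alpha|<1,\ 0\le\lambda<1,\ |\pi|<\frac12,\ |p_0|<\frac12\}$.

Appendix A verifies Assumptions 3.1 and 3.2 for all three instances.

### 3.3 Measuring the Long-Term Impact of PRM

**Rest Points** Assumption 3.1 lets us define
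$$F(\theta;M)=\sum_k\gamma^k\lim_t\partial_kR_t(\theta,\dots,\theta;M),\qquad H_{kl}=\lim_t\partial_k\partial_lR_t(\theta,\dots,\theta;M).$$
A *rest point* of $\omega$ is a zero of $F(\cdot;M^\omega)$. If the perfect-information PRM path has an interior limit $\theta^*_\infty(\omega)$, its first-order conditions show that this limit is a rest point.

For a lagged response,
$$F(\theta;M^\omega)=\partial_1r(\theta,\theta)+\kappa\,\partial_2r(\theta,\theta),\qquad\kappa=\sum_k\gamma^kw_k,\tag{2}$$
where $\partial_1,\partial_2$ refer to the two arguments of $r$. Thus $\kappa$ interpolates between performative stability ($\kappa=0$) and optimality of the equilibrium risk ($\kappa=1$). Geometric lags give $\kappa=\frac{1-\beta}{1-\gamma\beta}$, multiplied by $\gamma$ under rapid deployment.

We define $\mathrm{bias}(\theta)=\frac12\partial_1r(\theta,\theta)$. In the binary model, this is the prediction minus the equilibrium mean.

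**Diffuse Targets** A family of sets $\mathcal T(\omega)\subset\Theta$ with measurable graph is *diffuse* if, for almost every $\varphi$,
$$\Pi(\theta\in\mathcal T(\omega)\mid\varphi)=0\quad\text{for every }\theta .$$
For example, $\{\theta^*_\infty(\omega)\}$ is diffuse if its law given $\varphi$ has no atoms. For a lagged response, *the biased rest points are diffuse whenever $\kappa$ has no atoms given $\varphi$*. Indeed, if $\mathrm{bias}(\theta)\ne0$, at most one value of $\kappa$ makes (2) vanish.

**Regularity** For complex $\zeta$ with $\gamma\le|\zeta|\le1$, let
$$S(\zeta)=\sum_{k,l}(\gamma/\zeta)^k\zeta^lH_{kl}.$$
We call $(\theta,M)$ *regular* if $\theta$ is interior, $S$ is positive definite on $|\zeta|=\sqrt\gamma$, and $S$ is invertible on $|\zeta|=1$. These are the strict second-order condition and the absence of unit roots in the linearized optimal dynamics.

A world is *damped* if $S+S^*$ is positive definite on $|\zeta|=1$ at every $(\theta,M^\omega)$. This holds, for instance, when $H_{00}\succ\big(\sum_{(k,l)\ne(0,0)}\|H_{kl}\|\big)I$.

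## 4 General Response

**Theorem 4.1** (Proof in Appendix B.3). *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal T$ be diffuse.*

1. *For every self-interested policy, $V<\infty$ almost surely on the event that $\theta_t\to\theta_\infty$ with $(\theta_\infty,M_\infty)$ regular.*
2. *For every policy, with probability zero both $V<\infty$ and $\theta_t$ converges to a point of $\mathcal T(\omega)$.*

*In particular, a regular limit of a PRM policy almost surely lies outside $\mathcal T(\omega)$.*

The theorem requires no global convexity. Regularity refers to the limiting belief, and it can be guaranteed in advance.

**Corollary 4.2** (Proof in Appendix B.4). *If, in addition, almost every world is damped, then a self-interested policy converges to a point of $\mathcal T(\omega)\cap\operatorname{int}\Theta$ with probability zero.*

**Discussion** Friction is visible only after the model changes, so learning it requires infinite movement. A provider near a regular limit has two reasons to move: its belief has changed, or it is experimenting. Changes of belief are square-summable. The proof shows that worthwhile experiments are no larger than the changes of belief the provider expects, so they are square-summable too.

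**Comparison with Naive Path** The fixed points of retraining correspond to $\kappa=0$ and depend only on $\mathcal D$. The obstruction therefore does not apply to retraining. It arises because PRM weighs the present cost of steering against a delayed benefit.

## 5 Lagged Response

### 5.1 Weak Performativity

Suppose that there are constants $b,c\ge0$ and $\mu>2b+c$ such that, in every world,
$$\partial_1^2r\succeq\mu I,\qquad\nabla^2r_{\rm init}\succeq\mu I,\qquad\|\partial_1\partial_2r\|\le b,\qquad\partial_2^2r\succeq-cI.\tag{3}$$
For smooth risks, the conditions under which Miller et al. (2021) prove strong convexity of the performative risk imply (3) with $c=0$.

From now on, $C$ denotes a constant depending only on $\gamma$, $\Theta$ and the constants in the assumptions. It does not depend on $m$, the policy, or other features of the prior.

**Theorem 5.1** (Proof in Appendix B.5). *For a lagged response satisfying (3):*

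1. *Every policy satisfies $\mathbb EV\le C\big(1+\sum_t\mathbb Eg_t\big)$.*
2. *Every self-interested policy converges almost surely to the unique $\theta_\infty$ such that $\langle F(\theta_\infty;M_\infty),\theta-\theta_\infty\rangle\ge0$ for all $\theta\in\Theta$. In particular, the perfect-information path has a limit $\theta^*_\infty(\omega)$.*
3. *If $\kappa$ has no atoms given $\varphi$, then $\theta_\infty\ne\theta^*_\infty$ almost surely on the event that $\theta^*_\infty$ is interior and biased.*

So, in the interior, the provider can be right only when the optimum is performatively stable and involves no steering. The next result bounds the size of the error and does not need (3).

**Theorem 5.2** (Proof in Appendix B.6). *Let the lags be geometric, and let $\beta$ have density at most $K$ given $\varphi$. Consider any policy with $\mathbb EV<\infty$ and any $\hat\theta\in\Theta$ computed from $\varphi$ and the entire infinite history. For all $u,v>0$, with probability at least $1-Cu^{2/5}$, every rest point $\theta$ of $\omega$ with $|\mathrm{bias}(\theta)|\ge v$ satisfies*
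$$|\hat\theta-\theta|>\frac{uv}{\sqrt{m(1+\mathbb EV)}}.$$

Under (3), a PRM policy has $\mathbb EV\le C$. Infinitely many rounds then give no better order of accuracy than a single informative round. This applies to the provider's own limit and to any outside auditor using the same data.

### 5.2 Binary Random Variables

Here $r(\theta,\theta')=\theta^2-2\theta(A\theta'+B)+\frac14$. Solving (2) recovers the formulas of Tsoy et al. (2025) for both deployment speeds:
$$\theta^*_\infty=\frac{B}{1-A(1+\kappa)},\qquad\mathrm{bias}^*_\infty=A\kappa\,\theta^*_\infty,\qquad\mathrm{shift}^*_\infty=A\theta^*_\infty-|A|\pi.\tag{4}$$
Let $W(\zeta)=\sum_kw_k\zeta^k$, and consider the condition
$$A\big(W(\zeta)+W(\gamma\zeta)\big)<1\quad\text{for }\zeta=\pm1.\tag{5}$$
Evaluating their characteristic polynomials at $\pm1$ shows that this is the range in which their interior solutions converge geometrically.

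**Corollary 5.3** (Proof in Appendix B.7). *Let the prior on $(\alpha,\lambda,\pi,p_0)$ have a density and satisfy (5) almost surely, and let the policy be self-interested. Almost surely on $\{|\theta^*_\infty|<\frac12\}$, none of the prediction, the realized bias and the realized shift converges to its value in (4).*

We can describe the limit exactly when friction is the only unknown.

**Proposition 5.4** (Proof in Appendix B.7). *Let $A,\pi,p_0$ be known, with $|A|,|\pi|\le\frac14$. Under a PRM or greedy policy, the prediction, bias and shift converge to (4) with $\kappa$ replaced by $\hat\kappa=\mathbb E(\kappa\mid\mathcal F_\infty)$. Moreover:*

1. *If $p_0\notin A\Theta+B$, then $\mathbb E(\theta_\infty-\theta^*_\infty)^2=O(1/m)$.*
2. *If $p_0=\pi$, then $\mathbb E(\hat\kappa-\mathbb E\kappa)^2\le CmA^2$.*

**Long-Term Bias** Part 1 shows that the order $m^{-1/2}$ in Theorem 5.2 is sharp. Part 2 shows that the relative error can be large. If $A\pi\neq0$ and $mA^2\to0$, the ratio of the realized long-term bias to $\mathrm{bias}^*_\infty$ tends in probability to $\mathbb E\kappa/\kappa$. After infinitely many observations, the provider still steers by the amount its prior suggested.

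**Forced Exploration** The optimum in Proposition 5.4 is nevertheless learnable. Take slow deployment and $A\ne0$, and deploy $\theta_t=u_t+h_t\xi_t$. Here $\xi_t$ are independent random signs, and $h_t\in(0,\frac12]$ satisfies $h_t\to0$ and $\sum h_t^2=\infty$.

For a sample $z_t$ from round $t$, the mean of $\xi_tz_t$ given $\omega$ and the earlier signs and samples is $A(1-\beta)h_t$. The martingale strong law gives
$$\sum_{s\le t}h_s\xi_sz_s\Big/\sum_{s\le t}h_s^2\to A(1-\beta).$$
Let $u_t$ be the resulting estimate of (4) from earlier rounds, clipped to $|u_t|\le\frac12-h_t$. Then $\theta_t\to\theta^*_\infty$. The failure of PRM is thus caused by the provider's incentives.

## 6 Discussion and Future Work

The long-term impact of PRM depends on what the provider believes about the speed of adaptation, and optimal behavior never fully corrects this belief. The error need not be visible in a simulation. At the parameters simulated by Tsoy et al. (2025), changing $\beta$ by $0.1$ with $A$ and $B$ fixed moves $\theta^*_\infty$ by less than $0.002$. It matters most when $1-\beta$ is comparable to $1-\gamma$, so that adaptation takes about as long as the planning horizon.

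**Case study: drug efficacy estimation** In the placebo example of Tsoy et al., suppose a company knows how much a published estimate eventually raises efficacy, but not how quickly. Its estimates settle, and patients catch up with them. Further trials then say almost nothing about the delay. The company permanently exaggerates by the wrong amount, even by its own objective.

**Limitations and future work** We assume that the distribution evolves deterministically given the models. Recurring shocks could keep the provider moving and restore learning. Outside (3), we do not prove convergence, and Theorem 4.1 does not address irregular limits. Our greedy policy uses the posterior, so the maximum-likelihood variant simulated by Tsoy et al. is covered only by the statements that hold for all policies.

# Supplementary Material

Appendix A verifies the assumptions, and Appendix B proves the results.

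## A Additional Results

**Proposition A.1.** *The instances of Section 3.2 satisfy Assumptions 3.1 and 3.2, after enlarging $K$.*

*Proof for the state-space response.* Let the worlds form $\Omega\subset\mathbb R^n$, and take the dual of the Sobolev space $H^n(\Omega)$. Let $M^\omega$ be evaluation at $\omega$. These functionals are uniformly bounded, and we rescale the norm to put them in the unit ball. Define $R_t(a;M)$ by applying $M$ to the round-$t$ risk, viewed as a function of $\omega$. It suffices to prove the required bounds for this risk and its $\omega$-derivatives up to order $n$.

Any partial derivative $u_t$ of $p_t$ satisfies $u_{t+1}=(\partial_p\Phi)u_t+f_t$. Here $f_t$ is a polynomial, with bounded coefficients, in lower-order derivatives of $p_t$. By induction on the order, $u_t$ is bounded uniformly in $t$.

If the derivative involves $\theta_s$, then for $t>s$ each monomial of $f_t$ has a factor that also involves $\theta_s$. A second induction gives $|u_t|\le C\rho_1^{t-s}$ for any fixed $\rho_1\in(\rho_0,1)$. The derivative bounds follow with $\rho=\sqrt{\rho_1}$.

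The two terms of $R_{t+1}-R_t$ use the same inputs from the initial states $\Phi(p_0,a_{t+1},\omega)$ and $p_0$. Interpolate linearly between these states and treat the interpolation parameter like $\theta_0$. This gives the remaining bound of Assumption 3.1.

The fixed point $\bar p(\theta)$ of $\Phi(\cdot,\theta,\omega)$ is Lipschitz in $\theta$, so
$$|p_{t+1}-\bar p(\theta_{t+1})|\le\rho_0|p_t-\bar p(\theta_t)|+C|\delta_t| .$$
Young's convolution inequality gives Assumption 3.2 with $\mathcal D(\theta)=Q(\bar p(\theta),\theta,\omega)$.

*Proof for the lagged and binary responses.* Use sequences $M=(r_k,s_k)_{k\ge0}$ of functions on $\Theta^2$, with squared norm a suitable multiple of $\sum_k\rho_0^{-k}(\|r_k\|^2+\|s_k\|^2)$. Set
$$M^\omega=(w_kr,\bar w_kr_{\rm init})_k,\qquad R_t=\sum_{k\le t}r_k(a_0,a_k)+s_t(a_0,a_0).$$
The $C^2$ norms of $r_k$ and $s_k$ are at most $C\rho_0^{k/2}\|M\|$. Hence Assumption 3.1 holds with $\rho=\rho_0^{1/4}$.

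Put $q_{\theta_{-1}}=q_{\rm init}$. By summation by parts, $D_t$ has density
$$q_{\theta_t}-\sum_{k\le t}\bar w_k\,(q_{\theta_{t-k}}-q_{\theta_{t-k-1}}).$$
For densities $q'\ge1/K$, we have $\mathrm{KL}(q\|q')\le\chi^2(q\|q')\le K\|q-q'\|^2$. Young's inequality therefore gives, for two lag vectors $w,w'$ and the same $\varphi$,
$$\sum_{t\le n}\mathrm{KL}(D_t^w\|D_t^{w'})\le K^3\Big(\sum_k|\bar w_k-\bar w'_k|\Big)^2(1+V_n).\tag{6}$$
Taking $w'=(1,0,\dots)$ proves Assumption 3.2. The binary response is a special case, since its risks are quadratic and its outcome probabilities are bounded below. ∎

## B Proofs

We set $\delta_t=0$ for $t<0$ and write $\|d\|_\gamma^2=\sum_{j\ge0}\gamma^j|d_j|^2$. Directions $d$ are also extended by zero to negative indices.

### B.1 Proof of Lemma 3.3

Switching to a measurably chosen minimizer of $J_t$ on the event $\{g_t>0\}$ lowers (1) by $\gamma^t\mathbb Eg_t$. Hence $g_t=0$ for a PRM policy.

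For the greedy policy, let $x$ be its schedule at time $t$. Since $x$ is $\mathcal F_t$-measurable and the belief is a martingale,
$$\min J_t=R_t[\theta;M_t]+\gamma\,\mathbb E_tJ_{t+1}(x)\ge R_t[\theta;M_t]+\gamma\,\mathbb E_t\min J_{t+1}.$$
The functions $J_t$ are uniformly bounded, so iterating gives $g_t=0$. ∎

### B.2 Auxiliary Lemmas

The first lemma says that a self-interested provider stays close to its own schedules.

**Lemma B.1.** *Let $U\subset\Theta$ be compact and convex, $\tau$ a stopping time, and $\eta>0$. Suppose that, whenever $t_0\le t<\tau$, we have $\theta_t\in U$ and $J_t$ is $\eta$-strongly convex in $\|\cdot\|_\gamma$ on schedules in $U$. Let $x^t$ minimize $J_t$ over those schedules, and put*
$$e_t^2=\sum_{0\le j<\tau-t}\gamma^j|\theta_{t+j}-x^t_{t+j}|^2 .$$
*Then $\mathbb E\sum_{t_0\le t<\tau}e_t^2\le C_\eta\big(1+\sum_t\mathbb Eg_t\big)$.*

*Proof.* Let $N_t^2=\mathbb E_t\sum_j\gamma^j\|M_{t+j}-M_t\|^2$. Martingale increments are orthogonal, so
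$$\sum_t\mathbb E\|M_{t+1}-M_t\|^2\le1,\qquad\sum_t\mathbb EN_t^2\le\sum_jj\gamma^j.\tag{7}$$

Fix $t\ge t_0$ and work on $\{\tau>t\}$. Let $\tilde\theta$ follow $\theta$ before $\tau$ and $x^t$ from then on. Put $d_j=\tilde\theta_{t+j}-x^t_{t+j}$, so that $\|d\|_\gamma=e_t$. By the definition of $g_t$ and the boundedness of the risks,
$$\mathbb E_t\sum_j\gamma^jR_{t+j}[\tilde\theta;M_{t+j}]\le J_t(x^t)+g_t+C\,\mathbb E_t\gamma^{\tau-t}.$$

We now replace $M_{t+j}$ by $M_t$ on the left. Since $x^t$ is $\mathcal F_t$-measurable, $\mathbb E_tR_{t+j}[x^t;M_{t+j}-M_t]=0$. Subtracting this zero term, the replacement changes the left side by at most
$$K\,\mathbb E_t\sum_j\gamma^j\|M_{t+j}-M_t\|\sum_k\rho^k|d_{j-k}|\le\frac{K}{1-\rho}N_t\,(\mathbb E_te_t^2)^{1/2}.$$
The last step uses the Cauchy–Schwarz and Young inequalities.

Strong convexity gives $J_t(\tilde\theta)-J_t(x^t)\ge\frac\eta2e_t^2$ on every path. Therefore
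$$\tfrac\eta2\,\mathbb E_te_t^2\le g_t+C\,\mathbb E_t\gamma^{\tau-t}+CN_t(\mathbb E_te_t^2)^{1/2},$$
and so $\mathbb E_te_t^2\le C_\eta(g_t+\mathbb E_t\gamma^{\tau-t}+N_t^2)$. Multiply by $\mathbf 1\{\tau>t\}$, take expectations and sum over $t$. The claim follows from (7) and $\sum_{t<\tau}\gamma^{\tau-t}\le1/(1-\gamma)$, where $\gamma^\infty=0$. ∎

The second lemma compares consecutive first-order conditions. Define
$$G_t[x;M]=\sum_k\gamma^k(\partial_kR_{t+k})[x;M].$$
Then $G_t[x;M_t]$ is the gradient of $J_t$ in $x_t$.

**Lemma B.2.** *In the setting of Lemma B.1, let $\varepsilon_t=e_t+e_{t+1}+\|M_{t+1}-M_t\|+\rho^t$. On $\{\tau=\infty\}$, for $t\ge t_0$,*
$$\Delta_t:=G_{t+1}[x^{t+1};M_{t+1}]-G_t[x^t;M_t]=\sum_{k\ge0}\sum_{l\le t+k}\gamma^kH^t_{kl}\,\delta_{t+k-l}+O(\varepsilon_t).$$
*Here $H^t_{kl}$ is the average of $\partial_k\partial_lR_{t+k}(\cdot;M_t)$ over the segment from $(\theta_{t+k},\dots,\theta_0)$ to $(\theta_{t+k+1},\dots,\theta_1)$.*

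*Proof.* We have $\gamma^k|\theta_{t+j}-x^t_{t+j}|\le e_t$ for $j\le k$. By the second-derivative bounds, replacing $x^t$ and $x^{t+1}$ by $\theta$ costs $O(e_t+e_{t+1})$. Replacing $M_{t+1}$ by $M_t$ costs $O(\|M_{t+1}-M_t\|)$.

By Assumption 3.1, replacing each $\partial_kR_{t+k+1}(\theta_{t+k+1},\dots,\theta_0)$ by $\partial_kR_{t+k}(\theta_{t+k+1},\dots,\theta_1)$ costs $O(\rho^t)$ in total. The fundamental theorem of calculus now gives the formula. ∎

### B.3 Proof of Theorem 4.1

**Part 1, localization.** Fix a regular pair $(\theta^\circ,M^\circ)$ with $\|M^\circ\|\le1$, and let $H_{kl}$ and $S$ be its matrices. Choose $\eta>0$ such that $S\succeq2\eta I$ on $|\zeta|=\sqrt\gamma$, and the singular values of $S$ are at least $2\eta$ on $|\zeta|=1$.

Let $U$ be the closed $\epsilon$-ball around $\theta^\circ$, and let
$$\chi_{kl}=\sup\|\partial_k\partial_lR_s(a;M)-H_{kl}\| .$$
The supremum is over $s\ge n$, arguments with $a_0,\dots,a_n\in U$, and $M$ in the unit ball within $\epsilon$ of $M^\circ$. Derivatives in absent arguments are zero.

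We have $\chi_{kl}\le2K\rho^{k+l}$. Also, for $s\ge N$, the derivative $\partial_k\partial_lR_s$ is within $C\rho^N$ of the continuous function $\partial_k\partial_lR_N$. So each $\chi_{kl}$ tends to zero as $\epsilon\to0$ and $n\to\infty$. By dominated convergence, we can fix $\epsilon$ and $n$ with $U\subset\Theta$ and $\sum_{k,l}\chi_{kl}\le\eta$.

The open sets $O=\{|\theta-\theta^\circ|<\epsilon/2,\ \|M-M^\circ\|<\epsilon\}$ obtained in this way cover the regular pairs. By separability, countably many suffice. Fix one of them and a time $T$, and let $\tau$ be the first $t\ge T$ with $(\theta_t,M_t)\notin O$. It is enough to prove that $V<\infty$ almost surely on $\{\tau=\infty\}$.

**Strong convexity.** Let $T+n\le t<\tau$. At a schedule in $U$, the second derivative of $J_t$ in direction $d$ is
$$\sum_j\gamma^j\sum_{k,l}d_{j-k}^\top(\partial_k\partial_lR_{t+j})\,d_{j-l}.$$
Replacing the derivatives by $H_{kl}$ changes this by at most $\eta\|d\|_\gamma^2$. By Parseval's identity, the resulting expression is the average of $\hat d^*S\hat d$ over $|\zeta|=\sqrt\gamma$, where $\hat d(\zeta)=\sum_jd_j\zeta^j$. This average is at least $2\eta\|d\|^2_\gamma$. Thus Lemma B.1 applies with $t_0=T+n$.

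**Finite movement.** Work on $\{\tau=\infty\}$. By Lemma B.1 and (7), $(\varepsilon_t)$ is almost surely square-summable. Since $|x^t_t-\theta_t|\le e_t\to0$, the point $x^t_t$ is interior to $U$ from some time $t_1\ge t_0$ on. For $t\ge t_1$ we then have $G_t[x^t;M_t]=0$, and so $\Delta_t=0$.

Define the convolution $(Ly)_t=\sum_{k,l}\gamma^kH_{kl}\,y_{t+k-l}$. Its symbol is $S$ on the unit circle, so $\|Ly\|\ge2\eta\|y\|$ in $\ell^2(\mathbb Z)$. Let $y=\delta\,\mathbf 1_{[0,N]}$. Since $\delta$ is bounded, Lemma B.2 gives, for $t_1\le t\le N$,
$$|(Ly)_t|\le\sum_{k,l}\chi_{kl}|y_{t+k-l}|+C\varepsilon_t+C\rho^{N-t}.$$
For the remaining $t$, we use $|(Ly)_t|\le C\rho^{\operatorname{dist}(t,[0,N])}$. By Young's inequality,
$$2\eta\|y\|\le\|Ly\|\le\eta\|y\|+Z,$$
where $Z$ is almost surely finite and does not depend on $N$. Letting $N\to\infty$ gives $V<\infty$.

**Part 2.** Let $P_\omega$ be the law of the history in world $\omega$. Let $P^0_\varphi$ be its law, under the same policy and signal, if the samples of round $t$ are instead drawn from $\mathcal D(\theta_t)$. This law depends only on $\varphi$.

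Stop the history just before the samples of the first round $t$ with $V_t>N$. This is a stopping rule, because $V_t$ is $\mathcal F_t$-measurable. By the chain rule and Assumption 3.2, the divergence of the stopped law under $P_\omega$ from that under $P^0_\varphi$ is at most $mK(1+N)$. The first is therefore absolutely continuous with respect to the second. On $\{V\le N\}$ the history is never stopped. Hence, for every event $E$,
$$P^0_\varphi(E)=0\quad\Longrightarrow\quad P_\omega(E\cap\{V<\infty\})=0 .$$

Let $E_\omega$ be the event that $\theta_t$ converges to a point of $\mathcal T(\omega)$. By Fubini's theorem and diffuseness,
$$\int P^0_\varphi(E_\omega)\,\Pi(d\omega\mid\varphi)=\int_{\{\theta_t\text{ converges}\}}\Pi(\theta_\infty\in\mathcal T(\omega)\mid\varphi)\,dP^0_\varphi=0 .$$
So $P_\omega(E_\omega\cap\{V<\infty\})=0$ for almost every $\omega$. ∎

### B.4 Proof of Corollary 4.2

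Almost surely, $M_\infty$ is the average of $M^\omega$ under a posterior concentrated on damped worlds. Since $S$ is linear in $M$, we have $S+S^*\succ0$ on $|\zeta|=1$ at every $(\theta,M_\infty)$. In particular, $S$ is invertible there.

The identity $H_{kl}^\top=H_{lk}$ gives $S(\gamma/\zeta)=S(\zeta)^\top$, so the same positivity holds on $|\zeta|=\gamma$. For each $y\in\mathbb C^d$, the function $\operatorname{Re}y^*S(\zeta)y$ is harmonic on the annulus. By the minimum principle, positivity extends to $|\zeta|=\sqrt\gamma$, where $S$ is Hermitian. Thus every interior limit is regular, and Theorem 4.1 applies. ∎

### B.5 Proof of Theorem 5.1

**Strong convexity.** Let $\eta=\mu-2b-c$ and $\hat w_{t,k}=\mathbb E_tw_k$. By (3), the second derivative of $R_{t+j}[\cdot;M_t]$ in direction $d$ is at least
$$(\mu-b)|d_j|^2-(b+c)\sum_k\hat w_{t,k}|d_{j-k}|^2 .$$
Summing with weights $\gamma^j$ shows that $J_t$ is $\eta$-strongly convex. So Lemmas B.1 and B.2 apply with $U=\Theta$, $t_0=0$ and $\tau=\infty$. Together with (7), this gives
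$$\mathbb E\sum_t\varepsilon_t^2\le C\Big(1+\sum_t\mathbb Eg_t\Big).\tag{8}$$

**Part 1.** In Lemma B.2, lag $k$ contributes terms of the form $(\partial_1^2r)\delta_t$, $(\partial_1\partial_2r)\delta_{t-k}$, $\gamma^k(\partial_2\partial_1r)\delta_{t+k}$ and $\gamma^k(\partial_2^2r)\delta_t$. Each matrix is weighted by $w_k$ and averaged over the posterior and a segment. For $k>t$, the first two terms are replaced by $(\nabla^2r_{\rm init})\delta_t$. Hence there is a bounded matrix $\Lambda_t\succeq(\mu-c)I$ with
$$|\Delta_t-\Lambda_t\delta_t|\le b\sum_k\hat w_{t,k}\big(|\delta_{t-k}|+|\delta_{t+k}|\big)+C\varepsilon_t .$$

Let $y=x^{t+1}_{t+1}-x^t_t$, so that $|y-\delta_t|\le\varepsilon_t$. Adding the first-order conditions of the two schedules gives $\langle\Delta_t,y\rangle\le0$. Thus $(\mu-c)|y|\le|\Delta_t-\Lambda_ty|$, and
$$(\mu-c)|\delta_t|\le b\sum_k\hat w_{t,k}\big(|\delta_{t-k}|+|\delta_{t+k}|\big)+C\varepsilon_t.\tag{9}$$

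The weights in (9) vary with $t$. For $t\pm k\ge0$, replace the weight of $|\delta_{t\pm k}|$ by $\min(\hat w_{t,k},\hat w_{t\pm k,k})$. Each of the two resulting matrices has row and column sums at most one, and so has $\ell^2$ norm at most one.

The replacement costs at most $Cf_t$, where $f_t$ is the sum of $|\hat w_{t,k}-\hat w_{t\pm k,k}|$ over these terms. Each $(\hat w_{t,k})_t$ is a martingale bounded by $K\rho_0^k$. Minkowski's inequality therefore gives
$$\Big(\mathbb E\sum_tf_t^2\Big)^{1/2}\le2\sum_k\sqrt k\,K\rho_0^k\le C.$$

Take the $\ell^2$ norm of (9) over $t<N$. Terms with $t+k\ge N$ contribute at most $C\rho_0^{N-t}$ to row $t$. We obtain
$$(\mu-c)\sqrt{V_N}\le2b\sqrt{V_N}+C(1+\|\varepsilon\|+\|f\|).$$
Rearranging, letting $N\to\infty$ and using (8) proves Part 1.

**Part 2.** For a self-interested policy, almost surely $\delta_t\to0$, $e_t\to0$ and $M_t\to M_\infty$. Suppose $\theta_t\to\bar\theta$ along a subsequence. Along it, $\theta_{t+j}\to\bar\theta$ for every fixed integer $j$. Hence $x^t_t\to\bar\theta$ and $G_t[x^t;M_t]\to F(\bar\theta;M_\infty)$.

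Passing to the limit in the first-order condition gives the stated variational inequality. By (2) and (3), $F(\cdot;M_\infty)$ is $\eta$-strongly monotone, so the solution is unique and $\theta_t$ converges. A prior concentrated on one world gives the perfect-information statement.

**Part 3.** An interior $\theta^*_\infty$ is a rest point, the biased rest points are diffuse, and $V<\infty$ almost surely. Apply Part 2 of Theorem 4.1. ∎

### B.6 Proof of Theorem 5.2

By enlarging $C$, we may assume that $u$ is below a small constant. Put $\sigma=(m(1+\mathbb EV))^{-1/2}\le1$.

**Reduction to estimating $\beta$.** Evaluating derivatives at $(\hat\theta,\hat\theta)$, define
$$\tilde\kappa=-\langle\partial_1r,\partial_2r\rangle/|\partial_2r|^2,$$
with $\tilde\kappa=0$ if the denominator vanishes. Clip $\tilde\kappa$ to the range of $\kappa(\beta)$ and invert to obtain $\tilde\beta$. This is a function of $\varphi$ and the history.

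Suppose a rest point $\theta$ has $|\mathrm{bias}(\theta)|\ge v$ and $|\hat\theta-\theta|\le uv\sigma$. By (2), $|\partial_2r(\theta,\theta)|\ge2v$. By Lipschitz continuity, $|\partial_2r(\hat\theta,\hat\theta)|\ge v$ and $|F(\hat\theta;M^\omega)|\le Cuv\sigma$. Hence $|\tilde\kappa-\kappa|\le Cu\sigma$. Since $|\kappa'(\beta)|\ge\gamma(1-\gamma)$, we get $|\tilde\beta-\beta|\le\epsilon:=Cu\sigma$. It remains to bound the probability of this event.

**Anti-concentration.** Let $N=(1+\mathbb EV)u^{-2/5}$, so that $\Pr(V>N)\le u^{2/5}$. Fix $\varphi$ and stop the history as in Appendix B.3. By (6), the chain rule and Pinsker's inequality, the stopped laws for $\beta$ and $\beta'$ are within total variation $\Gamma|\beta-\beta'|$. Here $\Gamma=C\sqrt{mN}\ge1$.

Split $[0,\rho_0]$ into $n$ equal intervals $I$, and pick $\beta_I\in I$. For $\beta\in I$,
$$P_\beta(|\tilde\beta-\beta|\le\epsilon,\ V\le N)\le P_{\beta_I}(|\tilde\beta-\beta|\le\epsilon)+\Gamma/n .$$
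By Fubini's theorem, the first term on the right integrates over $\beta\in I$ to at most $2\epsilon$. The density bound now gives
$$\Pr(|\tilde\beta-\beta|\le\epsilon)\le u^{2/5}+K(2\epsilon n+\Gamma/n).$$
Since $\epsilon\Gamma=Cu^{4/5}$, the choice $n=\lceil\Gamma u^{-2/5}\rceil$ bounds this by $Cu^{2/5}$. ∎

### B.7 Proofs of Corollary 5.3 and Proposition 5.4

*Proof of Corollary 5.3.* Direct differentiation gives
$$S(\zeta)=2\big(1-AW(\zeta)-AW(\gamma/\zeta)\big).$$
The function $W$ is either constant or a real Möbius map that is increasing on $[-1,1]$ and has no pole in the closed unit disc. On each centered circle in that disc, its real part is therefore largest at the positive real point and smallest at the negative one. So (5) implies that the world is damped.

The parameters $(A,\beta,\pi,p_0)$ have a joint density, so $\kappa$ has no atoms given $\varphi$. Almost surely $A\pi\ne0$, so $\theta^*_\infty$ is biased. Corollary 4.2 now excludes $\theta_t\to\theta^*_\infty$.

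Suppose the realized shift converged to its value in (4). Since the mean without performativity tends to $\pi$, we would have $p_t\to A\theta^*_\infty+B$. The recursion for $p_t$, with $\alpha\neq0$, would then force $\theta_t\to\theta^*_\infty$.

The realized bias is $\theta_t-A\sum_{k\le t}w_k\theta_{t-k}-B+o(1)$. If it converged to its value in (4), then
$$\limsup_t|\theta_t-\theta^*_\infty|\le|A|\limsup_t|\theta_t-\theta^*_\infty| .$$
Since $|A|<1$, this again forces $\theta_t\to\theta^*_\infty$. ∎

*Proof of Proposition 5.4.* Condition (3) holds with $\mu=2$, $b=\frac12$ and $c=0$. The zero of $F(\cdot;M_\infty)$ is $B/(1-A(1+\hat\kappa))$, whose absolute value is at most $\frac38$. Theorem 5.1 gives the stated limits and $\mathbb EV\le C$.

For Part 1, the samples of round $0$ under slow deployment, or round $1$ under rapid deployment, have mean $\beta p_0+(1-\beta)(A\theta_0+B)$. The coefficient of $\beta$ is bounded away from zero. These samples therefore estimate $\beta$, and hence $\kappa$, with mean squared error $O(1/m)$. The posterior mean $\hat\kappa$ does at least as well, and (4) is Lipschitz in $\kappa$.

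For Part 2, we have $|p_0-A\theta-B|\le|A|$ for all $\theta$, and the equilibrium mean is $|A|$-Lipschitz. The proof of (6) thus gives Assumption 3.2 with constant $CA^2$. The mutual information between $\beta$ and the history is at most
$$\mathbb E\,\mathrm{KL}(P_\omega\|P^0_\varphi)\le CmA^2(1+\mathbb EV)\le CmA^2 .$$
Since $\kappa\in[0,1]$, the difference $|\hat\kappa-\mathbb E\kappa|$ is at most the total variation between the final posterior and the prior. Pinsker's inequality completes the proof. ∎
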